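# STEERING A CROWD THAT IS FREE TO DISOBEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who learns to persuade several interacting agents with unknown rewards is usually allowed to force her recommendations on them, and is charged for the incentive violation. We show that in almost every game she does not need this power. Our main theorem concerns an arbitrary game with at least two values of the external parameter, in which each agent's reward for each of its own actions is slightly perturbed. With high probability, every Bayes correlated equilibrium is close to a strict one whose margin is inverse polynomial in the number of agents, for any fixed number of actions per agent. Consequently, exactly obedient near-optimal policies in Markov games can be learned from polynomially many noisy rewards. Moreover, a principal who never compels the agents and never sees their rewards can attain $\tilde{\mathcal O}(\sqrt T)$ regret while being disobeyed in only $\mathcal O(\log^2T)$ episodes. Without the perturbation, linear regret is unavoidable.

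## 1 INTRODUCTION

A platform can suggest routes to drivers, and a regulator can release information to banks, but neither chooses their actions. A recommendation is followed only if it is worth following, given what everyone else is told. The outcomes that can be sustained in this way are the Bayes correlated equilibria (BCE) of Bergemann & Morris (2016).

The paper *Steer a Crowd* (henceforth SC) asks how a principal can learn her best BCE policy in a Markov game when she does not know the agents' rewards. To permit exploration, it assumes that the agents execute every recommendation. It obtains $\tilde{\mathcal O}(T^{2/3})$ regret and constraint violation from realized rewards, and $\tilde{\mathcal O}(\sqrt T)$ if the agents also report their best deviations and the rewards of those deviations. However, a small violation says little about agents who may refuse. When one constraint fails by any amount, an agent deviates, the incentives of the others change, and play can move to an unrelated equilibrium.

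A learner facing such agents needs near-optimal schemes that satisfy all constraints with room to spare. With several agents it is not clear that these exist, since making one recommendation more attractive can make another less so. Matching pennies has no such scheme, even after its payoffs are perturbed. We show that a single bit of payoff-relevant private information removes this obstruction.

**Main results and contributions** There are $I$ agents with at most $m$ actions each.

- We prove a margin theorem (Theorem 4.2). Add noise of width $\sigma$ to each agent's reward for each of its own actions, separately for each value of the external parameter. Then, with probability $1-\delta$, every BCE is within distance $\varepsilon$ of one in which each recommendation beats each alternative by $\varepsilon\gamma$. For fixed $m$ and prior, $1/\gamma$ is polynomial in $I$, $1/\sigma$ and $1/\delta$, although there are up to $m^I$ action profiles and the interaction among agents is arbitrary.

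- With the bandit feedback of SC, we attain $\tilde{\mathcal O}(T^{2/3})$ regret with *exact* obedience in all but $\tilde{\mathcal O}(T^{2/3})$ steps (Theorem 4.3).

- With no compulsion and no observation of the agents' rewards, we attain $\tilde{\mathcal O}(\sqrt T)$ regret (Theorem 5.1). The lower-order term is exponential in $I$, and this is necessary. A polynomial number of compelled steps, independent of $T$, makes it polynomial whenever no inducible action is extremely rare.

Our bounds count episodes and not computation, and they assume a finite state space. We leave open whether the dependence on $m$ can be made polynomial.

## 2 RELATED WORKS

Bernasconi et al. (2022), Bacchiocchi et al. (2024a) and SC trade regret against violation, assuming that recommendations are followed. Bacchiocchi et al. (2024b) drop this assumption for one receiver with utilities of bounded bit length. For several agents, Yorulmaz & Başar (2026) steer learners using payments. Alanqary et al. (2026) learn compliant recommendations with no objective for the principal, from agents who each respond as if the others obeyed. To our knowledge, Theorem 5.1 is the first no-regret guarantee against the optimal BCE for interacting agents with unknown rewards who are neither compelled nor paid.

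Mixing with a strictly obedient scheme is a standard device, and such a scheme is usually supplied by a regularity assumption (Zu et al., 2021; Wu et al., 2022). Denti & Ravid (2023) prove that strict BCE are generically dense for one agent, and that the weaker separated BCE are generically dense for several. Draisma et al. (2026) prove that the correlated equilibrium polytope of a generic complete-information game is a point or is full-dimensional in a subgame. These results perturb the whole payoff table and give no bound on the margin. Smoothed bounds for linear programs (Dunagan et al., 2011) perturb all coefficients independently, whereas the two constraints comparing a pair of actions share their noise with opposite signs.

We borrow several tools. Reading multipliers as Markov chains and averaging over a product of stationary distributions goes back to Hart & Schmeidler (1989), Nau & McCardle (1990) and Myerson (1997). Hiding a rare experiment in an obedient scheme is the idea of incentivized exploration (Mansour et al., 2022). Recovering a constraint from membership queries by random finite differences follows Lee et al. (2018). Our planner is that of Jin et al. (2020).

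**Notation** We write $x_+=\max\{x,0\}$, $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$ and $\|x\|_A=\sqrt{x^\top Ax}$. Distances between distributions are in total variation, and $\delta_y$ is the point mass at $y$.

## 3 PROBLEM SETUP

**Markov game** We use the model of SC with finite sets. At step $h\in[H]$ the state $s\in\mathcal S$ is public, and the principal takes a public action $a\in\mathcal A$. She privately observes $\omega\sim\psi_h$ and sends private signals according to an announced scheme. The agents choose $b\in\mathcal B=\prod_i\mathcal B_i$. The principal and agent $i$ receive rewards in $[0,1]$ with means $R_h(s,\omega,a,b)$ and $r_h^i(s,\omega,a,b)$, and the next state is drawn from $P_h(\cdot\mid s,\omega,a,b)$. Agents maximize their current reward, and the priors are public. Throughout,
$$2\le|\mathcal B_i|\le m,\qquad|\Omega|\ge2,\qquad\psi_h(\omega)\ge\psi_0>0 .$$

**Smoothed rewards** An adversary chooses $R$, $P$ and base rewards $\bar r_h^i\in[0,1-\sigma]$. Then
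$$r_h^i(s,\omega,a,b)=\bar r_h^i(s,\omega,a,b)+c_i(\omega,b_i),$$
where the $c_i(\omega,\beta)$ are drawn once, independently and uniformly from $[0,\sigma]$. This preserves potential, polymatrix and graphical structure. The agents know $r$. The principal knows $\sigma$ but not $r$, $R$ or $P$.

**Linear function approximation** There is a known map $\phi(s,\omega,a,b)\in\mathbb R^d$ with $\|\phi\|\le1$. Each of $R_h$, $r_h^i$ and $P_hV$, for $V:\mathcal S\to[0,1]$, has the form $\phi^\top w$ with $\|w\|\le\sqrt d$. If the base game has dimension $d_0$, appending indicator features for $c$ and rescaling gives $d=\mathcal O(d_0+Im|\Omega|)$. Theorem 4.2 does not use this assumption.

### 3.1 SOLUTION CONCEPT

A *stage* is a triple $(h,s,a)$, and there are $N=H|\mathcal S||\mathcal A|$ stages. Fix one, and write $u_i(\omega,b)=r_h^i(s,\omega,a,b)$ and $\psi=\psi_h$. Let $\mathcal D$ be the set of distributions on $\Omega\times\mathcal B$ with marginal $\psi$. We identify $\mu\in\mathcal D$ with the scheme that recommends $b\sim\mu(\cdot\mid\omega)$.

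A *constraint* is a triple $k=(i,\beta,\beta')$ with distinct $\beta,\beta'\in\mathcal B_i$. There are $M\le Im^2$ constraints. Put $\mu[k]=\mu(b_i=\beta)$ and
$$G_k(\mu)=\sum_{\omega,\,b:\,b_i=\beta}\mu(\omega,b)\big(u_i(\omega,b)-u_i(\omega,\beta',b_{-i})\big).$$
Note that $|G_k(\mu)|\le\mu[k]$ and $|G_k(\mu)-G_k(\mu')|\le\|\mu-\mu'\|_1$. The set of BCE is $\mathcal P=\{\mu\in\mathcal D:G_k(\mu)\ge0\text{ for all }k\}$. A BCE is *strict* if $G_k(\mu)>0$ whenever $\mu[k]>0$.

Let $p_k=\max_{\mu\in\mathcal P}\mu[k]$. If $p_k>0$, we call the action $\beta$ *inducible*. Let $p_{\min}$ be the smallest positive $p_k$ over all stages. The principal's optimal value is given by $V^\star_{H+1}=0$ and
$$V_h^\star(s)=\max_a\max_{\mu\in\mathcal P_{h,s,a}}\big\langle(R_h+P_hV^\star_{h+1})(s,\cdot,a,\cdot),\mu\big\rangle .$$

### 3.2 ONLINE LEARNING AND PERFORMANCE METRICS

A scheme has finitely many signals, each carrying a recommended action. We distinguish two kinds of step.

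- In a **compelled** step the agents execute the recommendations. In SC every step is compelled.
- In a **free** step the agents play a Bayes–Nash equilibrium of the game induced by the scheme. They obey if obedience is a strict equilibrium. Otherwise they may play any equilibrium, selected adversarially given the past.

The principal always observes the states, her own rewards and the actions $\hat b$ actually played. Under *bandit feedback* she also observes the agents' realized rewards. Her regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(V_1^\star(s_1^t)-\sum_{h=1}^HR_h(s_h^t,\omega_h^t,a_h^t,\hat b_h^t)\Big).$$
In a free step the law of $(\omega,\hat b)$ is a BCE, because no agent gains by replacing $\beta$ with $\beta'$ whenever it would play $\beta$. Thus actual play in free steps has zero constraint violation.

## 4 EXACT OBEDIENCE WITH BANDIT FEEDBACK

We begin with the following question.

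*Can the principal learn near-optimal schemes that satisfy every constraint exactly, from a number of samples polynomial in the size of the crowd?*

### 4.1 HARD INSTANCES

**Proposition 4.1** *The following hold under bandit feedback, with $N=1$ and a uniform prior on two values.*

*(a) For every algorithm there is an unsmoothed game with $\mathbb E[\mathrm{Reg}(T)+J]\ge3T/4$, where $J$ is the number of compelled steps.*

*(b) Let $\sigma\le1/16$ and $T\ge(2/\sigma)^3$, and let every step be compelled. There is a smoothed game in which every algorithm has $\mathbb E\sum_t(\mathrm{SubOpt}^t+\mathrm{CV}^t)=\Omega(T^{2/3})$. As in SC, $\mathrm{SubOpt}$ is the positive part of the suboptimality, and $\mathrm{CV}$ is an agent's largest expected gain from deviating.*

*(c) Let $\sigma\le1/8$, $I\ge3$ and $T\le2^{I/2-1}$, and let every step be free. For every algorithm there is a smoothed game with $m=3$, $d=\mathrm{poly}(I)$ and $p_{\min}=1$, and an equilibrium selection, such that $\mathrm{Reg}(T)=T$ with probability at least $1/2$.*

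By (a), some genericity is necessary. By (b), genericity alone does not remove the $T^{2/3}$ barrier of SC. The proof is in Appendix B.

### 4.2 THE MARGIN THEOREM

**Theorem 4.2 (Polynomial margin)** *Fix a stage with arbitrary base rewards, let $\delta\in(0,1)$, and put*
$$W=\frac{Im^2}{\sigma\delta\psi_0},\qquad\gamma=W^{-13m}.$$
*With probability at least $1-\delta$ over $c$, there is a BCE $\mu^\circ$ such that*
$$G_k(\mu^\circ)\ge\max\{\gamma p_k,\ \gamma^{Im+2}\}\qquad\text{whenever }p_k>0 .$$

For every BCE $\mu$, the mixture $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu^\circ$ is then a BCE with
$$G_k(\mu^\varepsilon)\ge\varepsilon\gamma p_k\ge\varepsilon\gamma\,\mu^\varepsilon[k]\qquad\text{for all }k.\tag{1}$$
So after any recommendation, however rare, obeying beats each alternative by $\varepsilon\gamma$. Letting $\delta\to0$ shows that, for every base game and almost every $c$, strict BCE are dense among all BCE. The assumption $|\Omega|\ge2$ is necessary: every game near matching pennies has a unique correlated equilibrium, at which all constraints are tight.

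**Proof idea** Nonnegative multipliers on the constraints are the jump rates of one Markov chain per agent. If no margin exists, duality gives multipliers with a large probability flow under which the total loss from jumping is small at every $(\omega,b)$. A pigeonhole argument along single coordinates of $c$ shows that equilibrium marginals are nearly stationary for *all* such chains.

We take these marginals from the complete-information game at a value $\omega_1$, and use them to average the dual inequality at another value $\omega_2$. A large flow then forces some agent to be nearly indifferent at $\omega_2$, against a distribution that is independent of the noise at $\omega_2$. This is unlikely, and no union bound over action profiles is needed. The proof is in Appendix C.

From now on, $\gamma$ is the value in Theorem 4.2 with $\delta/N$ in place of $\delta$. The conclusion then holds at all stages with probability $1-\delta$.

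### 4.3 ALGORITHM DESIGN AND THEORETICAL GUARANTEE

Both of our algorithms keep a *menu* of schemes at each stage and plan optimistically over the menus (Appendix A). They improve a menu by running *tasks*, which take priority whenever the corresponding state is visited.

**Algorithm 1** (input $\varepsilon\in(0,1]$; put $\eta=\varepsilon\gamma/5$)

1. At each stage, use compelled steps to estimate every $u_i$ uniformly within $\eta$.
2. Set the menu to $\{\mu\in\mathcal D:\hat G_k(\mu)\ge3\eta\,\mu[k]\text{ for all }k\}$, where $\hat G$ uses the estimates.
3. In all other steps, follow the planner and leave the agents free.

**Theorem 4.3 (Analysis of Algorithm 1)** *With probability at least $1-3\delta$, at most $J=\tilde{\mathcal O}\big(Nd^3/(\psi_0\gamma^2\varepsilon^2)\big)$ steps are compelled, every other step uses a strict BCE, and*
$$\mathrm{Reg}(T)\le\tilde{\mathcal O}\big(H^2\sqrt{d(d+|\mathcal S|)T}\big)+\varepsilon H^2T+3H^2J .$$

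With $\varepsilon=T^{-1/3}$, both $J$ and the regret are $\tilde{\mathcal O}(T^{2/3})$. For fixed $m$, the constants are polynomial in all other parameters. The proof is in Appendix D.

## 5 LEARNING FROM DISOBEDIENCE

Algorithm 1 still compels the agents and observes their rewards. Can the principal do without both?

She can, because a refusal reveals an exact comparison, whereas a reward is only a noisy sample. The difficulty is that a refusal may spread through the crowd and hide its origin. We use the margin to prevent this.

**Algorithm design** A *$\rho$-anchor* is a BCE $\mu^{\rm a}$ with $G_k(\mu^{\rm a})\ge\rho$ whenever $p_k>0$. Into an anchor we insert one rare extra signal, which gives one agent a belief of our choice. All ordinary recommendations remain strictly optimal. Any disobedience therefore shows that the extra recommendation is not strictly optimal, whichever equilibrium is played.

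**Algorithm 2** (put $\varepsilon=1/T$)

1. At each stage, find an anchor $\mu^{\rm a}$. Let $\mathcal K$ be the set of schemes in $\mathcal D$ that recommend only inducible actions.
2. Follow the planner with the menu $(1-\varepsilon)\mathcal K+\varepsilon\mu^{\rm a}$.
3. When a planned scheme is disobeyed, use extra signals to learn a violated constraint, and add it to the description of $\mathcal K$.

**Theorem 5.1 (Analysis of Algorithm 2)** *Let $T\ge2$. For every equilibrium selection, with probability at least $1-4\delta$, at most $C\log^2T$ episodes contain any disobedience, and*
$$\mathrm{Reg}(T)\le\tilde{\mathcal O}\big(H^2\sqrt{d(d+|\mathcal S|)T}\big)+3H^2C\log^2T .$$
*The first term does not depend on $\sigma$, and $C$ does not depend on $T$. Step 1 has two implementations.*

*(i) No step is compelled and no agent's reward is observed. Then $\log C$ is polynomial in $I$, $m$, $|\Omega|$ and $\log(Nd/(\sigma\delta\psi_0))$, uniformly over base games.*

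*(ii) At most $\tilde{\mathcal O}(Nd^3/(\psi_0\gamma^2))$ steps are compelled, independently of $T$, and agents' rewards are observed only in those steps. Then $C$ is polynomial in $N$, $I$, $m$, $d$, $1/\gamma$ and $1/p_{\min}$.*

The rate $\sqrt T$ is optimal, since the choice of $a$ contains a stochastic bandit problem. Part (i) attains the rate in $T$ for which SC uses both compulsion and counterfactual rewards. By Proposition 4.1(c), its constant cannot be polynomial in $I$. The proof is in Appendix E.

## REFERENCES

- SC. Steer a crowd: learning to persuade a population in a Stackelberg game. Manuscript.
- Abbasi-Yadkori, Pál & Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Alanqary, Baba, Wu & Bayen (2026). Learning to recommend in unknown games. arXiv:2602.16998.
- Awerbuch & Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
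- Bacchiocchi et al. (2024a). Markov persuasion processes: learning to persuade from scratch. arXiv:2402.03077.
- Bacchiocchi et al. (2024b). Online Bayesian persuasion without a clue. arXiv:2411.06141.
- Bergemann & Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. Theor. Econ.
- Bernasconi et al. (2022). Sequential information design: learning to persuade in the dark. arXiv:2209.03927.
- Denti & Ravid (2023). Robust predictions in games with rational inattention. arXiv:2306.09964.
- Draisma, Hoyer & Portakal (2026). On the dimensions of correlated equilibrium polytopes of generic games. arXiv:2608.04924.
- Dunagan, Spielman & Teng (2011). Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program.
- Hart & Schmeidler (1989). Existence of correlated equilibria. Math. Oper. Res.
- Jin, Yang, Wang & Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
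- Lee, Sidford & Vempala (2018). Efficient convex optimization with membership oracles. COLT.
- Mansour, Slivkins, Syrgkanis & Wu (2022). Bayesian exploration: incentivizing exploration in Bayesian games. Oper. Res.
- Myerson (1997). Dual reduction and elementary games. Games Econ. Behav.
- Nau & McCardle (1990). Coherent behavior in noncooperative games. J. Econ. Theory.
- Wu et al. (2022). Sequential information design: Markov persuasion process and its efficient reinforcement learning. arXiv:2202.10678.
- Yorulmaz & Başar (2026). Learning and steering in incomplete-information games. arXiv:2611.07589.
- Zu, Iyer & Xu (2021). Learning to persuade on the fly: robustness against ignorance. arXiv:2102.10156.

# A OMITTED DESCRIPTIONS AND ALGORITHMS

## A.1 TWO CONSTRUCTIONS

**Completion** Let $\nu$ be any joint distribution of $\omega$ and signals, and let $b^0$ be an action profile. Then
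$$\bar\nu=\psi_0\nu+\sum_\omega\big(\psi(\omega)-\psi_0\nu(\omega)\big)\delta_{(\omega,b^0)}$$
is a distribution with marginal $\psi$. We call it the *completion of $\nu$ at $b^0$*.

**Spanners** For an $\ell$-dimensional space of functions on a finite set, there are points $y_1,\dots,y_\ell$ and coefficients $\alpha_l(y)\in[-1,1]$ such that $f(y)=\sum_l\alpha_l(y)f(y_l)$ for every $f$ in the space. To see this, choose points maximizing the absolute determinant of a basis evaluated at them, and apply Cramer's rule (Awerbuch & Kleinberg, 2008).

## A.2 THE PLANNER

Menus are nonempty compact subsets of $\mathcal D$. They equal $\mathcal D$ initially and change only between episodes. An update that would empty a menu is skipped; this happens only on failure events.

Write $x_h^\tau=(s_h^\tau,\omega_h^\tau,a_h^\tau,\hat b_h^\tau)$ and $\phi_h^\tau=\phi(x_h^\tau)$, and let $R_h^\tau$ be the observed reward. In episode $t$, put $V_{H+1}^t=0$ and compute backwards
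$$\Lambda_h^t=\mathrm{Id}+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top,\qquad w_h^t=(\Lambda_h^t)^{-1}\sum_{\tau<t}\phi_h^\tau\big(R_h^\tau+V_{h+1}^t(s_{h+1}^\tau)\big).$$
Let $Q_h^t$ be $\phi^\top w_h^t+\kappa\|\phi\|_{(\Lambda_h^t)^{-1}}$ clipped to $[0,H]$, where $\kappa$ is a sufficiently large constant times $H\sqrt{(d+|\mathcal S|)\log(2HT/\delta)}$. Let $V_h^t(s)$ be the maximum of $\langle Q_h^t(s,\cdot,a,\cdot),\mu\rangle$ over $a$ and over $\mu$ in the menu of $(h,s,a)$.

The pair $(h,s)$ is *busy* if some stage $(h,s,a)$ has an unfinished task. At a busy pair, the principal chooses such an $a$ and advances the task by one step. Otherwise she plays a maximizer. An episode is *clean* if it meets no busy pair and every recommendation is followed. A menu is *$\varepsilon$-rich* if every BCE of its stage is within distance $\varepsilon$ of it.

**Lemma A.1** *With probability at least $1-\delta$, if all menus are always $\varepsilon$-rich and at most $U$ episodes are not clean, then*
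$$\mathrm{Reg}(T)\le\tilde{\mathcal O}\big(H^2\sqrt{d(d+|\mathcal S|)T}\big)+\varepsilon H^2T+3H^2U .$$

**Proof** We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). For martingale differences $e_\tau$ bounded by $L$ and predictable features, with probability $1-\delta'$ and for all $t$,
$$\Big\|\sum_{\tau<t}\phi_h^\tau e_\tau\Big\|^2_{(\Lambda_h^t)^{-1}}\le L^2\big(\log\det\Lambda_h^t+2\log(1/\delta')\big).$$
Also $\sum_t\|\phi_h^t\|^2_{(\Lambda_h^t)^{-1}}\le2d\log(1+T)$.

Apply the first result to $e_\tau=R_h^\tau+V(s_{h+1}^\tau)-(R_h+P_hV)(x_h^\tau)$, for all $h$ and all $V\in\{0,H\}^{\mathcal S}$. By convexity it extends to $V\in[0,H]^{\mathcal S}$. The regularization contributes at most $(H+1)\sqrt d$ to the confidence radius. So with probability $1-\delta/2$,
$$\min\{H,R_h+P_hV_{h+1}^t\}\le Q_h^t\le R_h+P_hV_{h+1}^t+2\kappa\|\phi\|_{(\Lambda_h^t)^{-1}} .$$
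Richness and backward induction give $V_h^t\ge V_h^\star-(H-h+1)\varepsilon H$.

Let $Y_h^t=P_hV_{h+1}^t(x_h^t)-V_{h+1}^t(s_{h+1}^t)$. Let $Z_h^t=0$ at busy pairs. Otherwise let $Z_h^t=V_h^t(s_h^t)-Q_h^t(s_h^t,\omega_h^t,a_h^t,b_h^t)$, where $b_h^t$ is the recommended profile. Both are martingale differences bounded by $H$. By telescoping, the regret of a clean episode is at most
$$\varepsilon H^2+\sum_h\big(Y_h^t+Z_h^t+2\kappa\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}\big).$$
In any other episode this expression is at least $-2H^2$ and the regret is at most $H$. Sum over $t$, and apply Azuma's inequality, Cauchy–Schwarz and the second result. ∎

# B PROOF OF PROPOSITION 4.1: LOWER BOUNDS

The agents' rewards are Bernoulli, and the principal's rewards are deterministic.

**(a)** Take one agent, $\Omega=\{0,1\}$, actions $\{-,0,+\}$ and $\vartheta$ uniform on $[1/3,2/3]$. Let $u(\omega,0)=1/2$ and $u(\omega,\pm)=1/2\pm(\omega-\vartheta)/2$. The principal earns $1$ for action $0$ and nothing otherwise. Action $0$ is optimal exactly at the posterior $\vartheta$. Splitting the prior between $\vartheta$ and an endpoint shows that $V^\star\ge3/4$.

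Fix the algorithm's random seed. There are countably many possible histories, so its schemes can induce only countably many posteriors. Almost surely $\vartheta$ is not among them. The principal then earns nothing in free steps, and $\mathrm{Reg}(T)\ge3T/4-J$. Average over the seed and fix a suitable $\vartheta$.

**(b)** Take one agent with actions $\{0,1\}$, and let the principal earn $b$. Put $\bar u(\omega_1,0)=\bar u(\omega_2,1)=1/4$, $\bar u(\omega_1,1)=1/2$ and $\bar u(\omega_2,0)=3/4$. Let $g_1=u(\omega_1,1)-u(\omega_1,0)$ and $g_2=u(\omega_2,0)-u(\omega_2,1)$. Then $g_2\ge7/16$ and $\vartheta=g_1/g_2\in(0,1)$.

Describe a scheme by $y=\mu(0\mid\omega_1)$ and $x=\mu(1\mid\omega_2)$. The optimum is $y=0$, $x=\vartheta$, and
$$\mathrm{SubOpt}+\mathrm{CV}\ge\tfrac12(y+\vartheta-x)_++\tfrac{g_2}2(x-\vartheta)_+\ge\tfrac15\max\{y,|x-\vartheta|\}.$$
Let $c(\omega_1,0)\le\sigma/2$, and obtain $c'$ by raising this coordinate by $e=T^{-1/3}$. This changes $\vartheta$ by at least $e$. The Kullback–Leibler divergence between the two histories is at most $3e^2\,\mathbb E_c\sum_ty_t$.

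If $\mathbb E_c\sum_ty_t>T^{2/3}/6$, the expected loss under $c$ is at least $T^{2/3}/30$. Otherwise Pinsker's inequality bounds the distance between the histories by $1/2$. Then $\mathbb E_c|x_t-\vartheta|+\mathbb E_{c'}|x_t-\vartheta'|\ge e/2$ for every $t$, and the two expected losses sum to at least $T^{2/3}/10$. Integrate over $c$.

**(c)** Let $\mathcal B_i=\{\mathrm{out},0,1\}$, and draw $z\in\{0,1\}^I$ uniformly. Agent $i$'s base reward is $1/2$ for out, $0$ for $1-z_i$, and $\frac3{4I}|\{j:b_j=z_j\}|$ for $z_i$. The principal earns the fraction of agents who are not out. Pairwise indicator features suffice. Both $z$ and all-out are equilibria, and $1-z_i$ is dominated, so $V^\star=p_{\min}=1$.

Let the agents play all-out whenever obedience is not strict. Consider a strictly obedient scheme that recommends some action other than out. It never recommends $1-z_j$ to agent $j$. It also recommends $z_j$ with positive probability to more than $I/2$ agents, since otherwise $z_i$ earns at most $3/8+\sigma\le1/2$. A fixed scheme meets these conditions with probability at most $2^{-I/2}$ over $z$. Until one does, everyone plays out and the feedback does not depend on $z$. A union bound finishes the proof. ∎

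# C PROOF OF THEOREM 4.2: POLYNOMIAL MARGIN

Here $W$ and $\gamma$ are as in the statement of the theorem. Let $n=\sum_i|\mathcal B_i|\le Im$. Since $\psi_0\le1/|\Omega|\le1/2$, we have $W\ge4Im\ge8I$. Put
$$\zeta=e^{-W^4},\qquad\theta=W^{-3},\qquad\Delta=W^{-8m-2},\qquad\gamma_1=W^{-8m-8}.$$
We first work with the relaxed set and the relaxed probabilities
$$\tilde{\mathcal P}=\Big\{\mu\in\mathcal D:\sum_k(-G_k(\mu))_+\le\zeta\Big\},\qquad\tilde p_k=\max_{\mu\in\tilde{\mathcal P}}\mu[k]\ge p_k .$$

## C.1 CERTIFICATES AND FLOWS

For multipliers $\lambda_k=\lambda_i(\beta,\beta')\ge0$, with $\lambda_i(\beta,\beta)=0$, define
$$L_\lambda(\omega,b)=\sum_i\sum_{\beta'}\lambda_i(b_i,\beta')\big(u_i(\omega,b)-u_i(\omega,\beta',b_{-i})\big).$$
Then $\langle L_\lambda,\mu\rangle=\sum_k\lambda_kG_k(\mu)$. Call $\lambda$ a *certificate* if $\lambda\in[0,1/\zeta]^M$ and $L_\lambda\le1$ everywhere. For $z\in[0,1]^{\mathcal B_i}$, define
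$$\mathrm{in}_\beta(z)=\sum_\alpha z(\alpha)\lambda_i(\alpha,\beta),\qquad\mathrm{out}_\beta(z)=z(\beta)\sum_\alpha\lambda_i(\beta,\alpha).$$
The total flow and the imbalance are
$$F(z)=\sum_\beta\mathrm{out}_\beta(z)=\sum_\beta\mathrm{in}_\beta(z),\qquad D(z)=\sum_\beta\big(\mathrm{in}_\beta(z)-\mathrm{out}_\beta(z)\big)_+ .$$
For every $f:\mathcal B_i\to[0,1]$,
$$\sum_{\beta,\beta'}z(\beta)\lambda_i(\beta,\beta')\big(f(\beta)-f(\beta')\big)=\sum_\beta\big(\mathrm{out}_\beta(z)-\mathrm{in}_\beta(z)\big)f(\beta)\ge-D(z).\tag{2}$$

Fix distinct $\omega_1,\omega_2\in\Omega$. We define two families of *test vectors*, which are functions of $c$.

- Let $\xi(c)$ be the correlated equilibrium of least Euclidean norm of the game $u(\omega_1,\cdot)$, and let $x_i(c)$ be its $i$-th marginal. It depends only on the noise at $\omega_1$. We say that $x_i$ belongs to $(i,\omega_1)$.
- For each $(i,\beta)$, take the least-norm maximizer of $\mu(b_i=\beta)$ over $\tilde{\mathcal P}$. Let $\mu^*(c)\in\tilde{\mathcal P}$ be the average of these $n$ points, so that $\mu^*[k]\ge\tilde p_k/n$. Put $z_{i,\omega}(\beta)=\mu^*(\omega,b_i=\beta)$. We say that $z_{i,\omega}$ belongs to $(i,\omega)$.

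Each test vector has total mass at most one. All are semialgebraic in $c$, so the events below are measurable.

**Lemma C.1 (Near stationarity)** *With probability at least $1-\delta/2$, every certificate and every test vector $z$ satisfy*
$$D(z)\le2\theta F(z)+4m/\Delta .$$

**Proof** Define the *type* of $z$ as the integer vector with coordinates $\lfloor\log_{1+\theta}(1+z(\alpha)/\zeta)\rfloor$. Each coordinate takes at most $4W^7+1\le W^8$ values, so there are at most $W^{8m}$ types. If $z$ and $z'$ have the same type, then
$$|z'(\alpha)-z(\alpha)|\le\theta\,(z(\alpha)+\zeta)\qquad\text{for all }\alpha.\tag{3}$$

Fix a test vector $z$ belonging to $(i,\omega)$ and an action $\beta\in\mathcal B_i$. Call $c$ *good* if raising the single coordinate $c_i(\omega,\beta)$ by some $t\ge\Delta$, while staying in $[0,\sigma]$, gives a point $c'$ such that $z(c')$ has the type of $z(c)$.

On a line in this coordinate direction, two bad points of the same type are less than $\Delta$ apart. So the bad points on the line have measure at most $W^{8m}\Delta=W^{-2}$, and $c$ is bad with probability at most $W^{-2}/\sigma$. There are $n(|\Omega|+1)\le W\sigma\delta$ pairs $(z,\beta)$. Hence $c$ is good for all of them with probability at least $1-\delta/W$. This event does not involve $\lambda$.

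Now let $\lambda$ be a certificate at $c$. Take $c'$ as above, and write $z=z(c)$ and $z'=z(c')$. Let $\mu'$ be $\delta_{\omega_1}\otimes\xi(c')$ or $\mu^*(c')$, according to the family of $z$. In the game $c'$, the total violation of $\mu'$ is at most $\zeta$. Since $\lambda\le1/\zeta$,
$$-1\le\langle L_\lambda^{c'},\mu'\rangle=\langle L_\lambda^{c},\mu'\rangle+t\big(\mathrm{out}_\beta(z')-\mathrm{in}_\beta(z')\big)\le1+t\big(\mathrm{out}_\beta(z')-\mathrm{in}_\beta(z')\big).$$
Therefore $\mathrm{in}_\beta(z')-\mathrm{out}_\beta(z')\le2/\Delta$. By (3) and $\lambda\le1/\zeta$,
$$\mathrm{in}_\beta(z)-\mathrm{out}_\beta(z)\le2/\Delta+2m\theta+\theta\big(\mathrm{in}_\beta(z)+\mathrm{out}_\beta(z)\big).$$
Sum the positive parts over $\beta$, and use $m\theta\le1/\Delta$. ∎

**Lemma C.2 (Bounded flow)** *With probability at least $1-\delta$, every certificate satisfies $\lambda_k\tilde p_k\le W^{8m+7}$ for all $k$.*

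**Proof** Let $v_i(\beta)\in[0,1]$ be the expectation of $u_i(\omega_2,\beta,b_{-i})$ when the $b_j\sim x_j$ are independent. Given the noise at $\omega_1$, it is a constant plus $c_i(\omega_2,\beta)$. A union bound over the $M/2$ unordered pairs shows that
$$|v_i(\beta)-v_i(\beta')|\ge1/W\qquad\text{for all }i\text{ and }\beta\ne\beta',\tag{4}$$
except with probability $M/(W\sigma)\le\delta/2$. Assume (4) and the conclusion of Lemma C.1.

Fix a certificate. Let $F^*$ and $D^*$ be the largest flow and the largest imbalance among the test vectors. Fix $i$ and $\beta$, and average the inequality $L_\lambda(\omega_2,\beta,b_{-i})\le1$ over $b_{-i}\sim\bigotimes_{j\ne i}x_j$. For $j\ne i$, condition on all actions except $b_j$. By (2), the term of agent $j$ averages to at least $-D(x_j)$. Hence
$$\sum_{\beta'}\lambda_i(\beta,\beta')\big(v_i(\beta)-v_i(\beta')\big)\le1+(I-1)D^*.$$
Let $z$ be any test vector of agent $i$. Multiply by $2z(\beta)v_i(\beta)$, sum over $\beta$, and use the identity $2v(v-v')=(v-v')^2+v^2-v'^2$. By (4), and by (2) with $f=v_i^2$,
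$$W^{-2}F(z)-D(z)\le2+2(I-1)D^*.$$
Maximizing over $z$ and applying Lemma C.1 gives
$$W^{-2}F^*\le2+2ID^*\le2+4I\theta F^*+8Im/\Delta .$$
We have $4I\theta\le W^{-2}/2$ and $8Im/\Delta\le2W^{8m+3}$. Therefore $F^*\le8W^{8m+5}\le W^{8m+6}$. Finally, for $k=(i,\beta,\beta')$,
$$\lambda_k\tilde p_k\le n\sum_\omega\lambda_kz_{i,\omega}(\beta)\le n|\Omega|F^*\le W^{8m+7}.\qquad∎$$

## C.2 CONSTRUCTION OF THE STRICT EQUILIBRIUM

Assume the conclusion of Lemma C.2.

**Step 1: duality.** For $\lambda\in[0,1/\zeta]^M$, let
$$\Phi(\lambda)=\max_{\mu\in\mathcal D}\langle L_\lambda,\mu\rangle=\sum_\omega\psi(\omega)\max_bL_\lambda(\omega,b).$$
Each inner maximum is nonnegative, because $u(\omega,\cdot)$ has a correlated equilibrium. So $\Phi(\lambda)\ge\psi_0\max L_\lambda\ge0$.

Put $S=\max\{1,\max L_\lambda\}$. Then $\lambda/S$ is a certificate, and Lemma C.2 gives
$$\sum_k\lambda_k\gamma_1\tilde p_k\le SM/W\le S\psi_0\le1+\Phi(\lambda).$$
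By the minimax theorem, some $\mu^1\in\mathcal D$ satisfies $\sum_k\lambda_k\big(\gamma_1\tilde p_k-G_k(\mu^1)\big)\le1$ for all $\lambda\in[0,1/\zeta]^M$. Equivalently,
$$\sum_k\big(\gamma_1\tilde p_k-G_k(\mu^1)\big)_+\le\zeta.\tag{5}$$
In particular $\mu^1\in\tilde{\mathcal P}$.

**Step 2: removing rare actions.** Since $\gamma_1/\gamma\ge W^2$ and $13m(n+2)\log W\le4W^3$, we have
$$\gamma\le\frac{\gamma_1\psi_0}{6n},\qquad\zeta\le\gamma^{n+2}.\tag{6}$$
The value $\tilde p_k$ depends only on $(i,\beta)$, so there are at most $n$ such values. Hence for some $w\in\{\gamma,\gamma^2,\dots,\gamma^{n+1}\}$, none of them lies in $(\gamma w,w]$. Call an action, and the constraints for deviating from it, *common* if its value exceeds $w$, and *rare* otherwise. Each agent has an action with value at least $1/m>w$. Fix a profile $b^0$ of common actions.

Obtain $\mu^\circ\in\mathcal D$ from $\mu^1$ by moving the mass at $(\omega,b)$ to $(\omega,b^0)$ whenever $b$ contains a rare action. As $\mu^1\in\tilde{\mathcal P}$, the mass moved is at most $n\gamma w$. For rare $k$ we have $G_k(\mu^\circ)=0$. For common $k$, (5) and (6) give
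$$G_k(\mu^\circ)\ge\gamma_1\tilde p_k-\zeta-2n\gamma w\ge\gamma_1\tilde p_k-3n\gamma w\ge\tfrac12\gamma_1\tilde p_k.\tag{7}$$
So $\mu^\circ$ is an exact BCE.

**Step 3: rare actions are not inducible.** Suppose that a BCE $\mu$ uses a rare action. Let $\nu$ be $\mu$ conditioned on the event that $b$ contains a rare action. A rare constraint involves only profiles in this event, so $G_k(\nu)\ge0$ for rare $k$.

Let $\bar\nu$ be the completion of $\nu$ at $b^0$. Put $t=\gamma_1w/4$ and $\mu'=(1-t)\mu^\circ+t\bar\nu$. For rare $k$, we have $G_k(\mu')=t\psi_0G_k(\nu)\ge0$. For common $k$, (7) gives $G_k(\mu')\ge2t(1-t)-t\ge0$. Thus $\mu'$ is a BCE.

Some rare action has probability at least $1/n$ under $\nu$. Its probability under $\mu'$ is at least $t\psi_0/n$, which exceeds $\gamma w$ by (6). This contradicts its being rare.

Every $k$ with $p_k>0$ is therefore common. For such $k$, (7) gives $G_k(\mu^\circ)\ge\gamma\tilde p_k\ge\gamma\max\{p_k,\gamma^{n+1}\}$. ∎

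# D PROOF OF THEOREM 4.3: EXACT OBEDIENCE

**Estimation** Fix a stage. For each $\omega$, choose a spanner of at most $d$ profiles for the functions $b\mapsto\phi(s,\omega,a,b)^\top w$. When $\omega$ occurs, compel the next profile of its spanner in cyclic order. Run this task for a sufficiently large constant times $d^3\log(NId/(\psi_0\delta))/(\psi_0\eta^2)$ visits.

By the Chernoff and Hoeffding bounds, with probability $1-\delta$ every completed task sees each $\omega$ in at least a $\psi_0/2$ fraction of its visits, and estimates every agent's reward at every spanner profile within $\eta/d$. The spanner coefficients extend these to estimates within $\eta$ everywhere. Summing over stages gives the stated $J$.

**Menus** We now have $|\hat G_k(\mu)-G_k(\mu)|\le2\eta\,\mu[k]$. Every scheme in the new menu therefore satisfies $G_k(\mu)\ge\eta\,\mu[k]$, so it is a strict BCE and is obeyed. By (1) and $\varepsilon\gamma=5\eta$, the menu contains $\mu^\varepsilon$ for every BCE $\mu$, so it is $\varepsilon$-rich. An episode fails to be clean only if it contains a compelled step. Apply Lemma A.1 with $U=J$. ∎

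# E PROOF OF THEOREM 5.1: LEARNING FROM DISOBEDIENCE

Assume the conclusion of Theorem 4.2 at all stages. At a given stage, let $\mathcal C_i$ be the set of inducible actions of agent $i$, and let $\mathcal C=\prod_i\mathcal C_i$. An anchor recommends exactly these actions, so it reveals $\mathcal C$.

## E.1 FINDING AN ANCHOR

**Without compulsion** Put $\rho_0=\gamma^{Im+2}$, $K=M+|\Omega|$ and $L=\lceil2K/\rho_0\rceil$. Let $\mathcal G\subset\mathcal D$ consist of the schemes with at most $K$ atoms whose conditional probabilities given $\omega$ are multiples of $1/L$. Then
$$L\le|\mathcal G|\le\big(|\Omega|m^I(L+1)\big)^K.$$
Put $\rho=\rho_0/(4|\mathcal G|)$ and $\chi=\rho\psi_0/2$. Announce each member of $\mathcal G$ for $\lceil\chi^{-1}\log(N|\mathcal G|/\delta)\rceil$ visits. Let $\mu^{\rm a}$ be the average of the *survivors*, the members that are never disobeyed.

The schemes supported on $\Omega\times\mathcal C$ with the same values $G_k$ as $\mu^\circ$ form a nonempty polytope. It is defined by nonnegativity and $K$ equations, so a vertex has at most $K$ atoms. Round its conditional probabilities to multiples of $1/L$ without enlarging the support. This moves it by at most $K/L\le\rho_0/2$ in $\ell_1$. Thus $\mathcal G$ contains a $(\rho_0/2)$-anchor, which is strict and survives.

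The outcome of equilibrium play is a BCE, and its distance from the announced scheme is at most the probability of disobedience. So with probability $1-\delta$, every survivor at every stage is at distance less than $\chi$ from $\mathcal P$. Its atoms have mass at least $\psi_0/L\ge\chi$, so it is supported on $\Omega\times\mathcal C$. It also satisfies $G_k\ge-2\chi$. Consequently, whenever $p_k>0$,
$$G_k(\mu^{\rm a})\ge\frac{\rho_0}{2|\mathcal G|}-2\chi\ge\rho .$$
So $\mu^{\rm a}$ is a $\rho$-anchor. The logarithms of $1/\rho$ and of the length of this task are polynomial in the parameters listed in (i).

**With compulsion** Run the estimation of Appendix D with $\eta=\gamma/5$. The resulting menu contains $\mu^\circ$, and each of its members satisfies $G_k(\mu)\ge\eta\,\mu[k]$. For each $(i,\beta)$, maximize $\mu(b_i=\beta)$ over this menu. Let $\mu^{\rm a}$ be the average of the maximizers.

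Since $\mu^\circ[k]\ge G_k(\mu^\circ)\ge\gamma p_k$, we have $\mu^{\rm a}[k]\ge\gamma p_k/(Im)$. So $\mu^{\rm a}$ is a $\rho$-anchor for the known value
$$\rho=\eta\min\{\mu^{\rm a}[k]:\mu^{\rm a}[k]>0\}\ge\frac{\gamma^2p_{\min}}{5Im}.$$

## E.2 TESTING ONE AGENT

Fix $i$, an action $\beta\in\mathcal C_i$ and a belief $q$ on $\Omega\times\mathcal C_{-i}$. Let $\nu$ draw $(\omega,b_{-i})\sim q$, recommend $b_{-i}$ to the other agents, and send agent $i$ a new signal $\beta^\star$ that recommends $\beta$. The *probe* for $q$ is the scheme $(1-\rho/4)\mu^{\rm a}+(\rho/4)\bar\nu$, where $\bar\nu$ is the completion at a profile in $\mathcal C$. The signal $\beta^\star$ has probability $e=\rho\psi_0/4$.

**Lemma E.1** *If $\beta$ is the unique best response to $q$, the probe is obeyed. If $\beta$ is not a best response to $q$, then in every equilibrium someone disobeys with probability at least $e$.*

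**Proof** Against obedient opponents, each ordinary recommendation has unnormalized advantage at least $(1-\rho/4)\rho-\rho/4\ge\rho/2$ over each alternative. At $\beta^\star$ the belief is $q$. This proves the first claim.

For the second, suppose that an equilibrium has disobedience probability less than $e$. Replacing obedient opponents by the actual ones changes each unnormalized advantage by at most $2e<\rho/2$. So all ordinary recommendations remain uniquely optimal and are obeyed. The belief at $\beta^\star$ is then exactly $q$, and agent $i$ always disobeys there. This has probability $e$, a contradiction. ∎

We repeat each probe $\lceil e^{-1}\log(2HT/\delta)\rceil$ times. There are at most $HT$ probes. With probability $1-\delta/2$, every completed probe for which $\beta$ is not a best response shows a disobedience. Assume this event.

For $k=(i,\beta,\beta')$ with $\beta\in\mathcal C_i$, put $g_k=G_k(\mu^{\rm a})/\mu^{\rm a}[k]\in[\rho,1]$ and
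$$f_k(\omega,b_{-i})=1-\frac{u_i(\omega,\beta,b_{-i})-u_i(\omega,\beta',b_{-i})}{g_k}.$$
Extend $f_k$ linearly to beliefs. Then $|f_k|\le2/\rho$. If $q^\mu$ denotes the posterior given $b_i=\beta$ under $\mu$, then
$$G_k(\mu)=g_k\,\mu[k]\,\big(1-f_k(q^\mu)\big).\tag{8}$$
In particular $f_k(q^{\rm a})=0$ at the anchor's posterior $q^{\rm a}$.

Let $f_{i,\beta}(q)=\max\{1,\max_{\beta'}f_{(i,\beta,\beta')}(q)\}$. At the belief $(1-t)q^{\rm a}+tq$, the action $\beta$ is the unique best response for $t<1/f_{i,\beta}(q)$, and is not a best response for $1/f_{i,\beta}(q)<t\le1$. Bisection on $t\in[\rho/2,1]$ therefore evaluates $f_{i,\beta}(q)$ within any $\xi\in(0,1/2)$, using $\mathcal O(\log(1/(\rho\xi)))$ probes.

## E.3 LEARNING A VIOLATED CONSTRAINT

Put $\xi=\varepsilon\rho/10$. A constraint $k$ is *learned* once we hold a function $\hat f$ with $\|\hat f-f_k\|_\infty\le\xi$ on $\Omega\times\mathcal C_{-i}$. We then add the linear inequality $\mu[k]\,(\hat f(q^\mu)-1-\xi)\le0$ to the description of $\mathcal K$. By (8), we always have $\mathcal K\supseteq\mathcal P$, so the menu is $\varepsilon$-rich.

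Suppose that $(1-\varepsilon)\mu+\varepsilon\mu^{\rm a}$ is disobeyed, where $\mu\in\mathcal K$. This scheme is not a strict BCE, so $G_k(\mu)\le-\varepsilon\rho$ for some $k$. By (8), $f_k(q^\mu)\ge1+10\xi$.

Evaluate $f_{i,\beta}$ within $\xi$ at each of the at most $Im$ posteriors of $\mu$. Choose the triple $(i,\beta,q)$ with the largest estimate. Then $f_{i,\beta}(q)\ge1+8\xi$, whereas every learned constraint of $(i,\beta)$ has $f_k(q)\le1+2\xi$.

The functions $f_k$ of $(i,\beta)$ lie in a known space of dimension $\ell\le md+1$. It is spanned by the constants and the coordinates of $\phi(s,\omega,a,\alpha,b_{-i})$ for $\alpha\in\mathcal B_i$. Choose a spanner $y_1,\dots,y_\ell\in\Omega\times\mathcal C_{-i}$ for this space, and put
$$q_w=q+\sum_lw_l(\delta_{y_l}-q),\qquad r_0=\frac{\xi\rho}{8\ell},\qquad r_1=\frac{r_0\delta}{2NM\ell m^2}.$$
For $w\in[0,2r_0]^\ell$ we have $|f_k(q_w)-f_k(q)|\le\xi$. On this box, $f_{i,\beta}(q_w)$ is therefore a maximum of at most $m$ affine functions of $w$, attained only by unlearned constraints.

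Draw $w$ uniformly from $[0,r_0]^\ell$, and let $e_l$ be the $l$-th unit vector. Two distinct affine functions agree somewhere on the segment $[w,w+r_1e_l]$ with probability at most $r_1/r_0$. So, except with probability $\delta/(2NM)$, a single unlearned $k$ attains the maximum at $w$ and at every $w+r_1e_l$.

Evaluate $f_{i,\beta}$ at these $\ell+1$ beliefs within $\xi'=r_1\xi/(5\ell)$. Finite differences give the slopes $S_l=f_k(y_l)-f_k(q)$ within $2\xi'/r_1$. The identity
$$f_k(y_l)=f_k(q_w)-\sum_{l'}w_{l'}S_{l'}+S_l$$
then gives each $f_k(y_l)$ within $5\xi'/r_1=\xi/\ell$. The spanner coefficients give $f_k$ everywhere within $\xi$. Thus a new constraint is learned.

## E.4 COMPLETING THE PROOF

Each disobedience of a planned scheme starts a task that learns a new constraint. So there are at most $NM$ such tasks, and all their random draws succeed with probability $1-\delta/2$.

Let $\rho$ now be the smallest anchor value over the stages, and put $\iota=\log(NImdT/(\rho\delta\psi_0))$. A task makes at most $Im+md+2$ evaluations. Each evaluation uses $\mathcal O(\iota)$ probes, and each probe takes $\mathcal O(\iota/(\rho\psi_0))$ visits. Let $J_0$ be the total length of the anchor tasks, which does not depend on $T$. An episode that is not clean either starts or advances a task, so
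$$U\le J_0+\mathcal O\!\left(\frac{NIm^3(I+d)\,\iota^2}{\rho\psi_0}\right).$$
The two choices of $\rho$ and $J_0$ in Section E.1 give $U\le C\log^2T$, with $C$ as in (i) and (ii). Lemma A.1 with $\varepsilon=1/T$ gives the regret bound. The margin theorem, the anchor tasks, the constraint tasks and the planner each fail with probability at most $\delta$. ∎
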